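\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hTheta}{\widehat{\Theta}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Schatten Norm Estimation from a Few Entries:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khetan and Oh showed that the Schatten $k$-norm of an incoherent low-rank matrix can be estimated from fewer random entries than it takes to complete the matrix. Their estimator is a weighted sum over closed walks, and they bound its variance by a case analysis of the ways in which two walks can overlap. We give a short, elementary proof of their theorem that does not classify overlaps. One inequality separates the matrix from the sampling, and each of the two resulting factors is bounded by a binomial expansion. The proof covers the full range of parameters and gives an explicit constant $k^{k/2}e^{O(k)}$ in place of $O(k!)$. By a separate short argument, we also show that $O(dr^{1-2/k})$ samples suffice for a well-conditioned incoherent $d\times d$ matrix of any rank $r$, as Khetan and Oh expected from their experiments.
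\end{abstract}

\section{Introduction}
\label{sec:intro}

The singular values $\sigma_1\ge\cdots\ge\sigma_d\ge0$ of a matrix $M\in\mathbb{R}^{d\times d}$ are often needed when only a few of its entries are known. One way to reach them is through their power sums, or equivalently the Schatten norms
\[
\|M\|_k \;=\; \Big(\sum_{i=1}^d\sigma_i^k\Big)^{1/k}.
\]
\citet{KO17} introduced an unbiased estimator of $\|M\|_k^k$ from randomly sampled entries. Their main theorem shows that it is accurate at sample sizes where matrix completion is impossible.

The content of that theorem is a variance bound. The variance is a sum over pairs of closed walks, which may repeat edges, use self-loops, and meet each other in many ways. This raises a question: \emph{does the proof need to keep track of how two walks meet?} We show that it does not.

\subsection{Setup}
\label{sec:setup}

Let $M$ be positive semidefinite of rank $r\ge1$, and let $k\ge3$ be an integer. An \emph{edge} is an unordered pair $\{i,j\}$ with $i,j\in[d]$, and it is a \emph{loop} if $i=j$. Under \emph{Erd\H{o}s--R\'enyi sampling}, each edge, loops included, belongs to a random set $\Omega$ independently with probability $p\in(0,1]$. We observe $M_{ij}=M_{ji}$ for $\{i,j\}\in\Omega$.

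A \emph{closed walk} is a sequence $w\in[d]^k$, with the convention $w_{k+1}=w_1$. Its $i$-th step uses the edge $\{w_i,w_{i+1}\}$, and $E(w)$ is the set of distinct edges that it uses. For any $d\times d$ matrix $B$, put $\omega_B(w)=\prod_{i=1}^kB_{w_iw_{i+1}}$, so that
\begin{equation}
\label{eq:trace}
\sum_w\omega_B(w)\;=\;\Tr(B^k).
\end{equation}
The estimator of Khetan and Oh is
\begin{equation}
\label{eq:estimate}
\hTheta_k\;=\;\sum_w\omega_M(w)\,Z_w\,,
\qquad\text{where}\qquad
Z_w\;=\;\prod_{e\in E(w)}\frac{\I(e\in\Omega)}{p}\,.
\end{equation}
They write this sum with the walks grouped by the pseudograph they trace out. The grouping matters for computing $\hTheta_k$ quickly, but we will not need it. Since $\E Z_w=1$, we have $\E\hTheta_k=\Tr(M^k)=\|M\|_k^k$.

\subsection{Summary of the approach and preview of results}
\label{sec:summary}

The variance of \eqref{eq:estimate} is a quadratic form in the weights $\omega_M(w)$. Its matrix, the covariance matrix of the $Z_w$, has nonnegative entries and does not involve $M$. Bounding this matrix by its largest row sum gives, for any coefficients $a_w$,
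\[
\Var\Big(\sum_wa_wZ_w\Big)\;\le\;\Big(\sum_wa_w^2\Big)\cdot\max_w\sum_{w'}\Cov(Z_w,Z_{w'})\,.
\]
This keeps the two difficulties of the problem apart. The large diagonal entries of $M$ appear only in the first factor, which involves one walk at a time. Overlaps appear only in the second factor, where a loop is no different from any other edge. There, \eqref{eq:trace} sums over all overlaps at once: the row sum is at most $\Tr((J+A/p)^k)-\Tr(J^k)$, where $J$ is the all-ones matrix and $A$ is the adjacency matrix of $w$. We apply the inequality to all walks except the $d$ constant ones, whose terms are independent.

The paper contains two results.
\begin{itemize}
\item We prove the main theorem of \citet{KO17}, with an explicit constant that grows more slowly in $k$ (Theorem~\ref{thm:main}). The whole proof is in Appendices~\ref{sec:proof_main} and~\ref{sec:proof_lemma}.
\item That theorem yields sample complexity $O(dr^{1-2/k})$ only when $r=O(d^{k/((k-1)(k-2))})$. As a supplement, we remove this restriction (Theorem~\ref{thm:all}). The proof of Theorem~\ref{thm:main} does not use this part.
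\end{itemize}
Section~\ref{sec:er} states the results, and Section~\ref{sec:discussion} comments on them.

\subsection{Related work}

\textbf{Schatten norms from sampled entries.}
The estimator \eqref{eq:estimate} and Theorem~\ref{thm:main} are due to \citet{KO17}; our numbering and comparisons refer to the arXiv version. Their proof, the only one we know of, divides the pseudographs into four classes. It then bounds four kinds of variance terms and seven kinds of covariance terms, the latter indexed further by the number of shared edges and the numbers of loops. We keep its first and last steps, namely the entrywise bounds from incoherence and Chebyshev's inequality, as well as its one-line bound for constant walks. The other ten estimates are replaced by Lemma~\ref{lem:cov} and inequality \eqref{eq:weights}. Other sampling problems of this kind are studied by \citet{KSO18}, for graph Laplacians under vertex sampling, and by \citet{BLWZ18}, for property testing of matrices with bounded entries.

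\textbf{Cycle estimators in other models.}
Sums over cycles were used earlier by \citet{LNW14} for sketches and by \citet{KV17} for covariance matrices. \citet{CC24} and \citet{HKLN24} sharpen the variance bounds for Gaussian sketches. In these settings the cycles have distinct vertices, and the randomness comes from independent vectors instead of missing entries.

\textbf{Tools.}
The ingredients of our proofs are classical. Weighting by inverse inclusion probabilities, and the resulting formula for the variance, go back to \citet{HT52}. Bounding a quadratic form by row sums is the simplest case of the test of \citet{Sch11}. Theorem~\ref{thm:all} uses an orthogonal expansion in the manner of \citet{Hoe48}. Expanding in centered sampling indicators, and summing out free indices to capture cancellation, is familiar from the moment calculations of \citet{CT10}.

\section{Erd\H{o}s--R\'enyi sampling}
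\label{sec:er}

Let $\kappa=\sigma_1/\sigma_r$. The \emph{incoherence} of $M$ is the least $\mu$ such that
\begin{equation}
\label{eq:incoherence}
M_{ii}\;\le\;\frac{\sigma_1\mu r}{d}\quad\text{for all }i,
\qquad\qquad
|M_{ij}|\;\le\;\frac{\sigma_1\mu\sqrt r}{d}\quad\text{for all }i\ne j.
\end{equation}
These are conditions A1 and A2 of \citet{KO17}, written in terms of the entries of $M$.

\subsection{Performance guarantee}

Define
\[
\rho^2\;=\;(\kappa\mu)^{2k}\,g(k)\,\max\Big\{1,\;\frac{(dp)^{k-1}}{d},\;\frac{r^kp^{k-1}}{d^{k-1}}\Big\},
\qquad
g(k)\;=\;3k\big(2+\sqrt{8k}\,\big)^k.
\]
Khetan and Oh use the same $\rho^2$ with an unspecified $g(k)=O(k!)$. Our choice has $g(k)/k!\to0$, because $k!\ge(k/e)^k$.

\begin{thm}[{\citealp[Theorem 1]{KO17}}]
\label{thm:main}
Let $k\ge3$ be an integer, and let $M\in\mathbb{R}^{d\times d}$ be positive semidefinite of rank $r$. Under Erd\H{o}s--R\'enyi sampling with any $p\in(0,1]$, for every $\delta>0$,
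\[
\Prob\Bigg(\frac{\big|\hTheta_k-\|M\|_k^k\big|}{\|M\|_k^k}\ge\delta\Bigg)
\;\le\;\frac{\Var(\hTheta_k)}{\delta^2\,\|M\|_k^{2k}}
\;\le\;\frac{\rho^2}{\delta^2}\Big(\frac{r^{1-2/k}}{dp}\Big)^k.
\]
\end{thm}

We derive the theorem in Appendix~\ref{sec:proof_main} from the following lemma, which concerns only the sampling and is proved in Appendix~\ref{sec:proof_lemma}.

\begin{lemma}[Variance of a sum over closed walks]
\label{lem:cov}
Let $h(k)=k(1+\sqrt{2k})^k$. For any real numbers $(a_w)_{w\in[d]^k}$,
\[
\Var\Big(\sum_wa_wZ_w\Big)\;\le\;h(k)\,\max\Big\{\frac1{p^k},\;\frac{d^{k-2}}{p}\Big\}\sum_wa_w^2\,.
\]
\end{lemma}

\subsection{From small rank to every rank}

Suppose that $k$, $\kappa$ and $\mu$ are bounded and that $dp$ is a large constant times $r^{1-2/k}$, so that the expected number of samples is $O(dr^{1-2/k})$. Then $\rho^2$ stays bounded only if $r=O(d^{k/((k-1)(k-2))})$, which excludes large ranks once $k\ge4$. \citet[Sections 3.1 and 5]{KO17} attribute this restriction to their analysis, which ignores cancellation between walks, and they give numerical evidence that it is unnecessary. The next theorem, proved in Appendix~\ref{sec:proof_all}, confirms this.

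\begin{thm}[Upper bound for every rank]
\label{thm:all}
In the setting of Theorem~\ref{thm:main}, if $dp\ge r^{1-2/k}$, then
\[
\Prob\Bigg(\frac{\big|\hTheta_k-\|M\|_k^k\big|}{\|M\|_k^k}\ge\delta\Bigg)
\;\le\;\frac{(k+1)(4k)^k\,\kappa^{2k}\max\{1,\mu\}^{k+1}}{\delta^2}\cdot\frac{r^{1-2/k}}{dp}\,.
\]
\end{thm}

\section{Discussion}
\label{sec:discussion}

\textbf{The three terms in $\rho^2$.}
Each term has a visible source in the proof. The first comes from the product $A^k$ in the expansion of $(J+A/p)^k$, the second from the products with a single $A$, and the third from the constant walks. The third term can in fact be dropped from the statement. It never exceeds the second, since $r^k/d^{k-1}\le d\le d^{k-2}$.

\textbf{What the proof uses.}
The variance bound in Theorem~\ref{thm:main} uses only the symmetry of $M$ and the bounds \eqref{eq:incoherence} on the size of its entries. Positive semidefiniteness serves to identify $\Tr(M^k)$ with $\|M\|_k^k$.

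\textbf{Graph sampling.}
Independence enters Lemma~\ref{lem:cov} through the formula for the covariances, which vanish for edge-disjoint walks. This fails in the graph sampling model that Khetan and Oh also study. We do not revisit their results for that model, or their Bernstein-type tail bound.

\newpage
\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

The first inequality is Chebyshev's. For the second, let $\alpha=\sigma_1\mu\sqrt r/d$. By \eqref{eq:incoherence}, $M_{ii}^2\le r\alpha^2$, and $M_{ij}^2\le\alpha^2$ for $i\ne j$. Write $\hTheta_k=X+Y$, where $X$ collects the constant walks $(i,\dots,i)$ and $Y$ collects the rest.

The terms of $X=\sum_iM_{ii}^k\,\I(\{i,i\}\in\Omega)/p$ are independent, so $\Var(X)\le d\,r^k\alpha^{2k}/p$.

A nonconstant walk has $s<k$ loop steps. It is determined by the positions of those steps and the vertices at which its other $k-s$ steps arrive. Since $r\le d$, this gives
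\begin{equation}
\label{eq:weights}
\sum_{w\text{ nonconstant}}\omega_M(w)^2
\;\le\;\sum_{s=0}^{k-1}\binom ks d^{k-s}\,r^s\alpha^{2k}
\;\le\;(2d\alpha^2)^k.
\end{equation}
Apply Lemma~\ref{lem:cov} to $Y$, with $a_w=\omega_M(w)$ for nonconstant $w$ and $a_w=0$ otherwise. Then
\[
\Var(\hTheta_k)\le2\Var(X)+2\Var(Y)
\le\Big(\frac{d\alpha^2}{p}\Big)^k
\bigg[\,2\,\frac{r^kp^{k-1}}{d^{k-1}}+2^{k+1}h(k)\max\Big\{1,\frac{(dp)^{k-1}}{d}\Big\}\bigg].
\]
To finish, note that $2+2^{k+1}h(k)\le3\cdot2^kh(k)=g(k)$, and that $\|M\|_k^k\ge r\sigma_r^k$ gives
\[
\frac{(d\alpha^2/p)^k}{\|M\|_k^{2k}}
\;\le\;\frac{(\sigma_1\mu)^{2k}\,r^k}{(dp)^k\,r^2\sigma_r^{2k}}
\;=\;(\kappa\mu)^{2k}\Big(\frac{r^{1-2/k}}{dp}\Big)^k.
\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:cov}}
\label{sec:proof_lemma}

Let $L=\max\{p^{-k},\,d^{k-2}/p\}$. The edges are sampled independently, so
\[
K_{ww'}\;:=\;\Cov(Z_w,Z_{w'})\;=\;p^{-|E(w)\cap E(w')|}-1\;\ge\;0.
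\]
From $a_wa_{w'}\le(a_w^2+a_{w'}^2)/2$ and the symmetry of $K$, we get
\[
\Var\Big(\sum_wa_wZ_w\Big)\;=\;\sum_{w,w'}a_wa_{w'}K_{ww'}\;\le\;\sum_wa_w^2\sum_{w'}K_{ww'}\,.
\]
It therefore suffices to show that every row sum of $K$ is at most $h(k)L$.

Fix $w$. Let $A$ be the symmetric $d\times d$ matrix with $A_{ij}=\I(\{i,j\}\in E(w))$, and let $J=\ones\ones^\top$ be the all-ones matrix. All entries of $J+A/p$ are at least $1$, and those on $E(w)$ are at least $1/p$. Hence $p^{-|E(w)\cap E(w')|}\le\omega_{J+A/p}(w')$, and \eqref{eq:trace} gives
\begin{equation}
\label{eq:row}
\sum_{w'}K_{ww'}\;\le\;\Tr\big((J+A/p)^k\big)-\Tr(J^k).
\end{equation}

Expand the power into products of $J$'s and $A$'s. The product $J^k$ cancels. We claim that each product with $\ell\ge1$ copies of $A$ contributes at most $k(2k)^{\ell/2}L$ to \eqref{eq:row}.

The matrix $A$ has at most $2k$ nonzero entries, so $\|A\|_{\rm op}\le\|A\|_{\rm F}\le\sqrt{2k}$. For $\ell=k$ the claim follows from $\Tr(A^k)\le\|A\|_{\rm F}^k$ and $p^{-k}\le L$. For $\ell<k$, cutting the trace at each $J=\ones\ones^\top$ shows that the contribution is
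\[
p^{-\ell}\prod_{i=1}^{k-\ell}\ones^\top A^{j_i}\ones
\qquad\text{for some integers }j_i\ge0\text{ with sum }\ell.
\]
We always have $0\le\ones^\top A^j\ones\le d\,(2k)^{j/2}$. When $j\ge1$, the factor $d$ can be replaced by $k$, because $A$ is supported on the at most $k$ vertices of $w$. Making this replacement once bounds the contribution by $k(2k)^{\ell/2}\,d^{k-\ell-1}p^{-\ell}$. The quantity $d^{k-\ell-1}p^{-\ell}$ is monotone in $\ell$, and it is at most $L$ at both $\ell=1$ and $\ell=k-1$. This proves the claim, and so
\[
\sum_{w'}K_{ww'}\;\le\;\sum_{\ell=1}^k\binom k\ell\,k(2k)^{\ell/2}L\;\le\;h(k)L.
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:all}}
\label{sec:proof_all}

Rescale $M$ so that $\sigma_1=1$, and replace $\mu$ by $\max\{1,\mu\}$, which preserves \eqref{eq:incoherence}. Put $\beta=\mu r/d$ and $\lambda=dp/r^{1-2/k}\ge1$. For an edge $e$ and a set of edges $S$, let
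\[
\zeta_e=1-\I(e\in\Omega)/p,\qquad\qquad\zeta_S=\prod_{e\in S}\zeta_e\,.
\]
The $\zeta_e$ are independent and centered, with variance at most $1/p$. Thus the $\zeta_S$ are pairwise orthogonal, and $\E\zeta_S^2\le p^{-|S|}$.

\textbf{Expansion.}
For $I\subseteq[k]$, let $E_I(w)$ be the set of edges that $w$ uses at the steps in $I$. Then
\[
Z_w\;=\;\prod_{e\in E(w)}(1-\zeta_e)\;=\;\sum_{I\subseteq[k]}(-1)^{|I|}\,\zeta_{E_I(w)}\,.
\]
Indeed, the last sum factors over the edges $e\in E(w)$, and an edge used $m$ times gives the factor $1+\zeta_e\sum_{j=1}^m\binom mj(-1)^j=1-\zeta_e$. It follows that
\begin{equation}
\label{eq:expansion}
\hTheta_k-\|M\|_k^k\;=\;\sum_{I\ne\emptyset}(-1)^{|I|}\,Y_I\,,
\qquad\text{where}\qquad
Y_I\;=\;\sum_w\omega_M(w)\,\zeta_{E_I(w)}\,.
\end{equation}

\textbf{Cancellation.}
Fix $I\ne\emptyset$. Let $n_1<\dots<n_t$ be the positions in $[k]$ at which a step in $I$ starts or ends, so that $2\le t\le k$. The set $E_I(w)$ depends only on $x=(w_{n_1},\dots,w_{n_t})$. With $x_{t+1}=x_1$, it equals $S(x)=\{\{x_j,x_{j+1}\}:n_j\in I\}$. Summing over the other coordinates of $w$ gives
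\[
Y_I\;=\;\sum_{x\in[d]^t}b(x)\,\zeta_{S(x)}\,,
\qquad\text{where}\qquad
b(x)\;=\;\prod_{j=1}^t(M^{m_j})_{x_jx_{j+1}}\,.
\]
Here $m_j=n_{j+1}-n_j\ge1$, with $n_{t+1}=n_1+k$, and $m_j=1$ whenever $n_j\in I$. The vertices of $S(x)$ are exactly the coordinates of $x$, so at most $t^t\le k^k$ tuples $x$ give the same set. By orthogonality and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:YI}
\E Y_I^2\;\le\;k^k\sum_x b(x)^2\,p^{-|S(x)|}.
\end{equation}

\textbf{Summation.}
Since $0\preceq M$ and $\sigma_1=1$, for every $m\ge1$ and $u\in[d]$ we have
\[
\sum_v(M^m)_{uv}^2\;=\;(M^{2m})_{uu}\;\le\;M_{uu}\;\le\;\beta.
\]
Deleting any one of the $t$ squared factors of $b(x)^2$ leaves a product along a path. Summing from one end of the path shows that its total over $x$ is at most $d\beta^{t-1}$. We use this for the two kinds of terms in the sum in \eqref{eq:YI}.
\begin{itemize}
\item Suppose $x_j\ne x_{j+1}$ for some $j$ with $n_j\in I$. The $j$-th squared factor is at most $\mu^2r/d^2=\mu\beta/d$. There are at most $k$ choices of $j$, and $|S(x)|\le t$. These terms add up to at most $k\mu(\beta/p)^t$.
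\item Otherwise $S(x)$ consists of loops. The vertex of each loop occurs at least twice in $x$, so $|S(x)|\le t/2$. For a fixed $j$ with $n_j\in I$, the $j$-th squared factor is at most $\beta^2$. These terms add up to at most $d\beta^{t+1}p^{-t/2}=\mu r(\beta^2/p)^{t/2}$.
\end{itemize}
Now $\beta/p=\mu r^{2/k}/\lambda$ and $\beta\le\mu$. Since $2\le t\le k$ and $\mu,r,\lambda\ge1$, we obtain
\[
\E Y_I^2\;\le\;k^k\mu^{t+1}\Big(\frac{k\,r^{2t/k}}{\lambda^t}+\frac{r^{1+t/k}}{\lambda^{t/2}}\Big)
\;\le\;(k+1)\,k^k\mu^{k+1}\,\frac{r^2}{\lambda}\,.
\]
There are fewer than $2^k$ sets $I$ in \eqref{eq:expansion}, so the triangle inequality in $L^2$ gives
\[
\Var(\hTheta_k)\;\le\;(k+1)(4k)^k\mu^{k+1}r^2/\lambda.
\]
Since $\|M\|_k^{2k}\ge r^2\kappa^{-2k}$, the theorem follows from Chebyshev's inequality. \hfill$\square$

\end{document}
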